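\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bB}{\mathbf B}
\newcommand{\g}{\mathfrak g}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cc}[1]{\|#1\|_{\mathrm{cc}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Dimension reduction for analytic rough differential equations:\\ from Brownian motion to arbitrary rough drivers}
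\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that smallness of a bounded analytic functional on rough path space propagates from Brownian motion to geometric rough paths of any H\"older regularity. If the functional is at most $\varepsilon$ on an event of positive Wiener measure, then it is at most $C\varepsilon^\theta$ on a given ball of rough paths. We apply this to nonlinear rough differential equations with analytic vector fields and a symmetric, dissipative, arbitrarily stiff linear drift, assuming an a priori bound on the solutions of the full and the reduced equation. First, a reduced model of this type that is accurate for half of the Brownian paths is accurate for every driver in the ball. Secondly, Galerkin projection onto $r$ dominant eigenvectors of a block diagonal Brownian covariance has a pathwise error bounded by a power of the sum of the neglected eigenvalues, and this bound decays algebraically in $r$. Constants and exponents depend on the ball and on the bounds assumed, but neither on the state dimension nor on the stiffness. The a priori bound is automatic on short time intervals, for linear equations, and for bounded vector fields without stiff part. The results cover spectral discretizations of semilinear rough heat equations without transport noise, uniformly in the number of modes. The propagation of smallness fails if analyticity is replaced by smoothness.
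\end{abstract}

\section*{Introduction}

The theory of rough paths \cite{Lyo98,FV10} solves a differential equation for one driving signal at a time, without any probabilistic model for that signal. Rough differential equations (RDEs) of very large dimension appear when rough partial differential equations, such as those in \cite{GT10}, are discretized in space. If such a system has to be solved for many drivers, one would like to replace it by a small one. In keeping with the pathwise point of view, the small system should be computed once and should then be reliable whichever driver is inserted. \smallskip

This is a problem of \emph{model order reduction} (MOR). Redmann and Riedel \cite{RR23} found that Brownian motion can play a universal role in it. For equations that are linear up to a radial drift, they proved that the solution stays in the image of the covariance of an It\^o equation, for every geometric rough driver. The kernel of this covariance can therefore be removed without error. In their experiments, removing small nonzero eigenvalues gives much smaller systems that are still accurate. Their argument, which builds on \cite{Red21}, cannot explain this, since it produces the factor $\exp\{\int\|\dot W^\epsilon\|_2^2\,dt\}$ for smooth approximations $W^\epsilon$ of the driver. It also rests on a closed equation for second moments, which nonlinear systems do not have. Later work treats linear equations with fractional noise of Hurst index $H\ge 1/2$ \cite{JR23}, truncated signatures \cite{BR24,RW25}, nonlinear It\^o equations \cite{Red25} and quadratic bilinear systems with square integrable controls \cite{Red26}. The classical bounds for proper orthogonal decomposition \cite{KV01} concern the trajectories from which the basis was computed. We are not aware of an error bound for the inexact reduction of nonlinear RDEs that is uniform in the dimension. \smallskip

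In this paper, we show that the universal role of Brownian motion is quantitative and that it comes from analyticity rather than linearity. Our main result is Theorem \ref{thm:main}. It concerns a functional $F$ with values in any Banach space that is analytic and bounded by $M$ on a sufficiently large ball of rough paths, in the sense of Definition \ref{def:analytic}. For the Stratonovich Brownian rough path $\bB$, it states that
\begin{align}\label{intro1}
 \Prob\big(\|F(\bB)\|\le\varepsilon\big)\ge\delta\quad\Longrightarrow\quad \sup_{\|\bW\|_\alpha\le R}\|F(\bW)\|\le M^{1-\theta}\varepsilon^{\theta}.
\end{align}
Here $\delta>0$ and $R$ are arbitrary, the H\"older exponent $\alpha$ may be arbitrarily small, and $\theta>0$ depends on $F$ only through a radius of analyticity. We apply \eqref{intro1} to
\begin{align*}
 dx(t)=[Ax(t)+V_0(x(t))]\,dt+\sum_{i=1}^dV_i(x(t))\,d\bW^i(t),\qquad x(0)=x_0\in\R^n,
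\end{align*}
where $A$ is symmetric negative semidefinite, the $V_i$ are analytic, and the solutions of all systems involved obey an a priori bound, cf.\ Section \ref{sec:setting}. Theorem \ref{thm:compare} covers every surrogate of this form, however it was obtained. A test on $k$ Brownian samples yields, with confidence $1-2^{-k}$, an error bound for all drivers in the ball. Theorem \ref{thm:galerkin} constructs a system of order $r$ from the eigenvectors $U$ of a Brownian covariance with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and shows that
\begin{align}\label{intro2}
 \sup_{\|\bW\|_\alpha\le R}\ \sup_{t\le T}\|x(t)-Ux_r(t)\|_2\le C\Big(\sum_{k>r}\lambda_k\Big)^{\theta}\le C' r^{-\nu}.
\end{align}
The constants and the exponents $\theta,\nu>0$ depend neither on $n$ nor on the norm of $A$. An order that is polynomial in the inverse accuracy is therefore sufficient in every dimension. The exponents given by our proof are small, and we do not determine their best values. Section \ref{sec:examples} treats rough heat equations and shows that \eqref{intro1} needs analyticity and cannot hold with an exponent independent of $R$. \smallskip

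The obstacle to \eqref{intro1} is that Wiener measure is concentrated on paths with one particular quadratic variation and one particular notion of area. Support theorems \cite{LQZ02,BGN26} show that a continuous functional vanishing almost surely vanishes on all geometric rough paths, but they give no rate and do not apply to events of probability $\delta<1$. The inequality of Carbery and Wright \cite{CW01} handles such events, but concerns polynomials and compares them only with their Gaussian moments. We construct analytic curves in rough path space that start in a given Brownian event, lose their quadratic variation, acquire Lie brackets and end in a prescribed rough path. Smallness is carried along these curves by a classical estimate in one complex variable \cite{Ves99}. We borrow the dyadic coordinates of Lyons and Victoir \cite{LV07,TZ20}, the generation of brackets by fast loops \cite{Liu97}, Davie's analysis of Euler schemes \cite{Dav08}, and the counting of Taylor coefficients used by Cohen and DeVore \cite{CD16} to bound Kolmogorov widths.

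\subsection*{Notation and basic definitions}

We write $\|\cdot\|_2$ for the Euclidean norm on $\C^n$, $\D$ for the open unit disc and $D_\eta=\{z\in\C:\dist(z,[0,1])<\eta\}$. Let $T^m=\bigoplus_{k=0}^m(\C^d)^{\otimes k}$ be the truncated tensor algebra with the norm $|a|=\sum_k\|a^{(k)}\|_2$. It contains the free nilpotent Lie algebra $\g^m=\g_1\oplus\dots\oplus\g_m$, $\g_1=\C^d$, and the group $G^m=\exp\g^m$. Elements with real coefficients are called \emph{real}. The Carnot--Carath\'eodory norm $\cc{\cdot}$ on $G^m$ is symmetric, subadditive and equivalent to $\max_{k\ge1}|g^{(k)}|^{1/k}$. For $\bX\colon[0,1]\to G^m$ with $\bX_0=1$, we set $\bX_{s,t}=\bX_s^{-1}\bX_t$ and
\begin{align*}
 \|\bX\|_\gamma=\max_{1\le k\le m}\ \sup_{s<t}\frac{|\bX^{(k)}_{s,t}|}{|t-s|^{k\gamma}}.
\end{align*}
Throughout the paper, we fix an integer $N\ge2$ and exponents
\begin{align*}
 \frac1{N+1}<\beta<\alpha<\frac1N,\qquad \mu:=(N+1)\beta\in(1,1+\beta).
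\end{align*}
A \emph{rough path} is a path in $G^N$ with $\|\bX\|_\beta<\infty$. The real ones are the weakly geometric $\beta$-H\"older rough paths, and RDEs driven by them are understood as in \cite[Chapter 10]{FV10}. More regular rough paths are included through Lyons' extension theorem. As $N$ is arbitrary, every H\"older exponent is covered. We denote by $B$ the canonical $d$-dimensional Brownian motion on $[0,1]$ and by $\bB$ its Stratonovich lift to $G^N$.

A Lipschitz path in $G^m$ has \emph{velocity} $\xi$ if $\dot\bX=\bX\xi$ almost everywhere. For bounded measurable $\xi\colon[0,1]\to\g^N$, let $\Gamma(\xi)$ be the path in $G^N$ with velocity $\xi$. In particular, $\Gamma(\dot h)$ is the canonical lift of a Lipschitz path $h$ in $\R^d$, and $\|\Gamma(\dot h)\|_\alpha\le1$ if $|\dot h|\le1$. The translation $\bY\boxplus\xi$ of a path $\bY$ by a velocity $\xi$ is recalled in Lemma \ref{lem:translation}.

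A dyadic interval $I\subset[0,1]$ has \emph{level} $j$ if $|I|=2^{-j}$. Its left and right halves are $I'$ and $I''$, and $\bX_I$ is the increment of $\bX$ over $I$. We use \emph{dyadic chaining} in the following form. If $g_I=g_{I'}g_{I''}$ and $\cc{g_I}\le L|I|^\gamma$ for all $I$, then the $g_I$ are the increments of a unique continuous path, whose norm $\|\cdot\|_\gamma$ is bounded in terms of $L$ and $\gamma$. Constants may always depend on $d,N,\alpha,\beta$.

\section{Setting}\label{sec:setting}

Let $\bW$ be a real rough path and $T\in(0,1]$. Longer horizons are reduced to this case by rescaling time. We study the system
\begin{subequations}\label{system}
\begin{align}
 dx(t)&=[Ax(t)+V_0(x(t))]\,dt+\sum_{i=1}^dV_i(x(t))\,d\bW^i(t),\qquad x(0)=x_0\in\R^n,\label{state}\\
 y(t)&=\varphi(x(t)),\qquad t\in[0,T],
\end{align}
\end{subequations}
with $V_i\colon\R^n\to\R^n$ and $\varphi\colon\R^n\to\R^p$. The matrix $A$ is symmetric and negative semidefinite. It is the stiff part of the drift and may be zero. Any other linear drift is included in $V_0$. We set
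\begin{align*}
 \|x\|_A=\|(\mathrm{Id}-A)x\|_2\ge\|x\|_2,\qquad \cK_K=\{x\in\R^n:\|x\|_A\le K\},
\end{align*}
and write $\dist$ and $\dist_A$ for the distances on $\C^n$ given by the two norms.

\begin{assumption}\label{ass:analytic}
For each $K\ge1$, there are $\sigma=\sigma(K)\in(0,1]$ and $M=M(K)$ such that $V_0,\dots,V_d$ and $\varphi$ extend holomorphically to $\{x\in\C^n:\dist(x,\cK_K)<\sigma\}$ with Euclidean norm at most $M$. Moreover, $\|V_i(x)\|_A\le M$ whenever $\dist_A(x,\cK_K)<\sigma$.
\end{assumption}

The second assumption involves a radius $R_*$. It is specified at the end of Section \ref{sec:curves} and does not depend on the system.

\begin{assumption}\label{ass:bound}
There is $K\ge1$ such that, for every real $\bW$ with $\|\bW\|_\beta\le R_*$, the solution of \eqref{state} exists on $[0,T]$ and takes values in $\cK_K$.
\end{assumption}

Remark \ref{rem:bound} lists cases in which this holds automatically. The following notion describes the dependence of the solution on the driver.

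\begin{definition}\label{def:analytic}
Let $D\subset\C^q$ be open. Rough paths $\bX(z)$, $z\in D$, form an \emph{analytic family of size $R_*$} if $z\mapsto\bX_t(z)$ is holomorphic for every $t$, $\bX(z)$ is real for real $z$, and $\|\bX(z)\|_\beta\le R_*$. If $D=D_\eta$, we speak of an \emph{analytic curve of width $\eta$}.

Let $F$ take values in a complex Banach space and be defined at least for all real rough paths with $\|\bW\|_\beta\le R_*$. Given $\rho\in(0,1]$, we call $F$ \emph{$(R_*,\rho,M)$-analytic} if, for every $q$ and every analytic family of size $R_*$ on $\D^q$, the map $(-\rho,\rho)^q\ni s\mapsto F(\bX(s))$ extends holomorphically to $(\rho\D)^q$ with norm at most $M$.
\end{definition}

Constant families show that such an $F$ is bounded by $M$ on the ball $\|\bW\|_\beta\le R_*$.

\section{Propagation of smallness based on analytic curves}\label{sec:curves}

We begin by recording how smallness travels along a single curve.

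\begin{lemma}\label{lem:curve}
Let $F$ be $(R_*,\rho,M)$-analytic and let $\bX$ be an analytic curve of size $R_*$ and width $\eta\le1$. If $\|F(\bX(s))\|\le\varepsilon$ for all $s$ in a subset of $[0,1]$ of measure at least $\delta>0$, then $\|F(\bX(1))\|\le M^{1-\theta}\varepsilon^\theta$, where $\theta\in(0,1]$ depends only on $\eta\rho$ and $\delta$.
\end{lemma}
\begin{proof}
We apply Definition \ref{def:analytic} to $z\mapsto\bX(s+\eta z)$ for each $s\in[0,1]$. By the identity theorem, the resulting extensions of $F\circ\bX$ combine to a holomorphic function on $D_{\eta\rho}$ that is bounded by $M$. We compose it with linear functionals of norm $1/M$ and use Lemma \ref{lem:onevariable}.
\end{proof}

The next three lemmas provide the curves. The first one leads from a Brownian event to a Lipschitz path. The segment $(1-s)B+sh$ is of no use here, since its law is singular to Wiener measure for all $s\in(0,1]$. We switch off the scales of $B$ by entire functions instead, which approach a step function on the real axis and grow only slowly near it.

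\begin{lemma}\label{lem:brownian}
For each $\delta\in(0,1)$, there are $\eta,\delta',R_0>0$ with the following property. Let $E$ be a Borel set of Wiener measure at least $\delta$ and let $h$ be a path in $\R^d$ with $h(0)=0$ and $|\dot h|\le1$. Then there is an analytic curve of size $R_0$ and width $\eta$ such that $\bX(1)=\Gamma(\dot h)$ and $\bX(s)\in\{\bB(w):w\in E\}$ for all $s$ in a subset of $[0,1]$ of measure at least $\delta'$.
\end{lemma}
\begin{proof}
Fix $\gamma\in(\max\{\beta,1/3\},1/2)$ and $\kappa\in(0,1/2-\gamma)$. For $j\ge0$, let $n_j=32(j+1)$ and
\begin{align*}
 \psi_j(z)=\sqrt{\frac{n_j}{\pi}}\int_{-\infty}^ze^{-n_j(u-1/2)^2}\,du,\qquad a_j(z)=1-\frac{\psi_j(z)}{\psi_j(1)}.
\end{align*}
We have $\psi_j(1)\ge1/2$ and $0\le\psi_j(s)\le\frac12e^{-n_j/16}$ for $s\le1/4$. Integration along a vertical segment gives $|\psi_j(z)|\le1+e^{2n_j(\operatorname{Im}z)^2}$. For sufficiently small $\eta$, it follows that
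\begin{align}\label{multipliers}
 a_j(1)=0,\qquad 0\le1-a_j\le e^{-2(j+1)}\ \text{ on }[0,\tfrac14],\qquad |a_j|\le C2^{\kappa j}\ \text{ on }D_{2\eta}.
\end{align}
The Schauder coefficients of a path $w$ starting at zero are $c_*(w)=w(1)$ and $c_I(w)=|I|^{-1/2}(w_{I'}-w_{I''})$. Those of $B$ are independent standard Gaussian vectors. Those of $h$ satisfy $|c_I(h)|\le|I|^{1/2}$, and their squared norms add up to at most one. We define a random path $X(z)$ by the coefficients
\begin{align*}
 a_0(z)c_*(B)+c_*(h)\qquad\text{and}\qquad a_j(z)c_I(B)+c_I(h)\quad\text{for $I$ of level $j$}.
\end{align*}

\emph{Step 1: the lift.} Put $b_I=\frac12|I|^{1/2}c_I(X(z))$. Then $X_{I'}=\frac12X_I+b_I$ and $X_{I''}=\frac12X_I-b_I$. By induction, $\|X_I\|_{L^2}\le C|I|^{1/2-\kappa}$ uniformly in $z\in D_{2\eta}$. For $2^{-j}\le|I|$, we set
\begin{align*}
 S_{I,j}=\sum_{J\subset I,\ |J|=2^{-j}}[X_{J'},X_{J''}]=\sum_{J\subset I,\ |J|=2^{-j}}[b_J,X_J].
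\end{align*}
Given $c_*(B)$ and the coefficients of levels below $j$, the $X_J$ are fixed and the Brownian parts of the $b_J$ are independent and centered. Treating the parts coming from $h$ by the triangle inequality, we obtain
\begin{align*}
 \|S_{I,j}\|_{L^2}\le C(2^j|I|)^{1/2}2^{-j(1-2\kappa)}+C|I|2^{-j(1/2-\kappa)}\le C|I|^{1/2}2^{-j(1/2-2\kappa)}.
\end{align*}
Both $X_I$ and $S_{I,j}$ are polynomials of degree at most two in Gaussian variables, so the same bounds hold in every $L^q$, $2\le q<\infty$. They are also holomorphic in $z$, so the sub-mean value inequality on discs of radius $\eta$ extends the bounds to their suprema over $D_\eta$. Since $\kappa<1/4$, the series $\mathbb A_I=\frac12\sum_jS_{I,j}$ almost surely converges uniformly on $D_\eta$, and
\begin{align*}
 \Big\|\sup_{D_\eta}|X_I|\Big\|_{L^q}\le C_q|I|^{1/2-\kappa},\qquad \Big\|\sup_{D_\eta}|\mathbb A_I|\Big\|_{L^q}\le C_q|I|^{1-2\kappa}.
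\end{align*}
If $q(1/2-\kappa-\gamma)>1$, this yields
\begin{align}\label{tight}
 \E\sum_I\sup_{D_\eta}\Big(\frac{|X_I|}{|I|^\gamma}+\frac{|\mathbb A_I|}{|I|^{2\gamma}}\Big)^q\le C.
\end{align}
The elements $g_I=\exp(X_I+\mathbb A_I)\in G^2$ satisfy $g_I=g_{I'}g_{I''}$. Dyadic chaining and Lemma \ref{lem:translation}, with $m=2$ and $\xi=0$, turn them into a random analytic curve $\bX$ of width $\eta$. By \eqref{tight}, its size is tight uniformly in $h$.

The partial sums of $\mathbb A_I$ are the areas of the dyadic piecewise linear interpolations of $X(z)$. Since $X(1)=h$, we have $\bX(1)=\Gamma(\dot h)$. The same interpolations give the Stratonovich area for almost every Brownian path \cite[Chapter 13]{FV10}. After removing a null set from $E$, we therefore have $\bX(s)=\bB(X(s))$ whenever $X(s)\in E$.

\emph{Step 2: the law.} Let $s\in[0,1/4]$ and let $\Prob_s$ be the law of $X(s)$. For $a\in[1/2,1]$, the relative entropy of $\mathcal N(0,1)$ with respect to $\mathcal N(c,a^2)$ is
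\begin{align*}
 \log a+\frac{1+c^2}{2a^2}-\frac12\le C(1-a+c^2).
\end{align*}
Summing over all coefficients and using \eqref{multipliers}, we find $H(\Prob\,|\,\Prob_s)\le H_0$ with $H_0$ depending only on $d$. The entropy inequality $\Prob(E)\log(1/\Prob_s(E))\le H(\Prob\,|\,\Prob_s)+\log2$ gives $\Prob_s(E)\ge\delta_0:=e^{-(H_0+\log2)/\delta}$.

By Fubini's theorem, the Lebesgue measure of $\{s\in[0,1/4]:X(s)\in E\}$ has expectation at least $\delta_0/4$. As it is at most $1/4$, it is at least $\delta':=\delta_0/8$ with probability at least $\delta_0/2$. We choose $R_0$ such that the size of $\bX$ exceeds $R_0$ with probability at most $\delta_0/4$. Then some realization of $\bX$ has all the required properties.
\end{proof}

A general rough path carries information beyond its first level. The second curve creates this information one level at a time. A bracket is produced by loops on all scales, and the curve moves these loops to finer and finer scales until only the bracket remains.

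\begin{lemma}\label{lem:bracket}
Let $2\le m\le N$ and $L>0$. There are $\eta,R_0,L'>0$ with the following property. For all real measurable $\xi\colon[0,1]\to\g^N$ and $\zeta\colon[0,1]\to\g_m$ bounded by $L$, there is an analytic curve of size $R_0$ and width $\eta$ such that
\begin{align*}
 \bX(1)=\Gamma(\xi+\zeta)\qquad\text{and}\qquad\bX(s)=\Gamma(\xi+u^s),\quad s\in[0,\tfrac14],
\end{align*}
where $u^s$ takes values in $\R^d$ and is bounded by $L'$.
\end{lemma}
\begin{proof}
Fix $\gamma\in(\frac1{m+1},\frac1m)$ with $\gamma\ge\beta$ and put $\kappa=\frac12(\frac1m-\gamma)$. Until the last line of the proof, we work in $G^m$, where $\exp\g_m$ is central.

\emph{Step 1: the loops.} Let $\epsilon_j=\frac18(j+1)^{-2}$. For $I$ of level $j$, let the \emph{gap} $O_I\subset I$ be the interval of length $\epsilon_j|I|$ whose left endpoint is the midpoint of $I$. Let $E_I$ be $O_I$ with all gaps of levels $k>j$ removed. At most $2^{k+1}|O_I|$ gaps of level $k>j$ meet $O_I$, because they start at distances $(i+\frac12)2^{-k}$, $i\ge0$, from its left endpoint. Since $\sum_k2\epsilon_k<1/2$, we get $|E_I|\ge|O_I|/2$.

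By Chow's theorem and the equivalence of homogeneous norms \cite[Chapter 7]{FV10}, there is a path in $\R^d$ of length at most $C|I|^{1/m}$ whose signature in $G^m$ is $\exp(\int_I\zeta)$. We run through it at constant speed during $E_I$ and stand still on $I\setminus E_I$. Doing so for all $I$ of level $j$ defines a velocity $u_j$ with values in $\R^d$ and
\begin{align*}
 \int_I|u_j|\,dt\le C2^{-j/m},\qquad |u_j|\le C(j+1)^22^{j(1-1/m)}.
\end{align*}

\emph{Step 2: the amplitudes.} The functions
\begin{align*}
 b(z)=\frac{z}{(z^m+(1-z)^m)^{1/m}},\qquad c(z)=\frac{1-z}{(z^m+(1-z)^m)^{1/m}}
\end{align*}
are holomorphic near $[0,1]$, map $[0,1]$ into itself and satisfy $b^m+c^m=1$. We choose $\eta$ such that $|b|\le2^\kappa$ and $|c|\le2$ on $D_\eta$ and set $a_j=cb^j$. Then $\sum_{j<J}a_j^m=1-b^{mJ}$ and $|a_ju_j|\le C2^{j(1-\gamma)}$.

Let $\mathbf L_j$ be the path in $G^m$ with velocity $a_ju_j$. Its increment over an interval $I$ of level $j$ is $\exp(a_j^m\int_I\zeta)$. Hence $\mathbf L_j(t)$ is central if $t$ lies in no gap of level $j$. Moreover,
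\begin{align*}
 \Lambda_j(t):=\mathbf L_j(t)\exp\Big(-a_j^m\int_0^t\zeta\Big)
\end{align*}
equals $1$ at the endpoints of the intervals of level $j$. It follows that $\cc{\Lambda_j(t)}\le C|a_j|2^{-j/m}\le C2^{-j\gamma}$ for all $t$. Consequently, the pointwise products
\begin{align*}
 \bY^J_t=\exp\Big(\int_0^t\zeta\Big)\Lambda_0(t)\cdots\Lambda_{J-1}(t)=\mathbf L_0(t)\cdots\mathbf L_{J-1}(t)\exp\Big(b^{mJ}\int_0^t\zeta\Big)
\end{align*}
converge uniformly in $t$ and $z\in D_\eta$. The limit $\bY_t$ is holomorphic in $z$, real for real $z$, and satisfies $\cc{(\bY_t^J)^{-1}\bY_t}\le C2^{-J\gamma}$.

\emph{Step 3: the estimates.} If $u_j(t)\ne0$, then $\mathbf L_k(t)$ is central for all $k>j$. The product rule therefore shows that $\bY^J$ has velocity
\begin{align}\label{velocity}
 \sum_{j<J}a_ju_j+b^{mJ}\zeta .
\end{align}
Given $s<t$, we choose $J$ with $2^{-J-1}<t-s\le2^{-J}$. Since the last term in \eqref{velocity} is central,
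\begin{align*}
 \cc{\bY_{s,t}}\le C2^{J(1-\gamma)}(t-s)+C|b|^J(t-s)^{1/m}+C2^{-J\gamma}\le C(t-s)^\gamma .
\end{align*}
At $z=1$, all $a_j$ vanish and $\bY$ has velocity $\zeta$. For $z\in[0,1/4]$, we have $0\le b\le1/3$. Then \eqref{velocity} converges uniformly to $u^z=\sum_ja_ju_j$, which is bounded by $C\sum_j(j+1)^2(2/3)^j$. By Lemma \ref{lem:translation}, the curve $\bX(z)=\bY(z)\boxplus\xi$ has the claimed properties.
\end{proof}

The third curve uses coordinates on rough path space in the spirit of \cite{LV07,TZ20}. Let $v=(v_*,(v_I)_I)$ be a family in $\g^N$ and set $[v]_\gamma=\max\{|v_*|,\sup_{I,k}|v_I^{(k)}|/|I|^{k\gamma}\}$. With $g^{1/2}=\exp(\frac12\log g)$, we define
\begin{align}\label{recursion}
 g_{[0,1]}=\exp v_*,\qquad g_{I'}=g_I^{1/2}\exp(v_I),\qquad g_{I''}=\exp(-v_I)\,g_I^{1/2}.
\end{align}

\begin{lemma}\label{lem:coordinates}
\begin{enumerate}
\item[(a)] If $[v]_\beta\le L$, the $g_I$ are the increments of a rough path $\Psi(v)$ with $\|\Psi(v)\|_\beta\le C(L)$. If $v$ depends holomorphically on a parameter and obeys this bound uniformly, then so does $\Psi(v)$.
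\item[(b)] If, in addition, $v$ is real and $|v_I|\le L|I|^2$, then $\Psi(v)=\Gamma(\xi)$ with a real $\xi$ bounded by $C(L)$.
\item[(c)] Every real $\bW$ with $\|\bW\|_\alpha\le R$ equals $\Psi(v)$ for a real $v$ with $[v]_\alpha\le C_R$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\ell_I=\log g_I$ and $J\in\{I',I''\}$. The Baker--Campbell--Hausdorff formula gives
\begin{align*}
 \ell_J^{(k)}=\tfrac12\ell_I^{(k)}\pm v_I^{(k)}+p^\pm_k .
\end{align*}
Here $p_k^\pm$ is a polynomial of weighted degree $k$ in the components of $\ell_I$ and $v_I$ of order less than $k$, and it vanishes if $v_I=0$. Suppose that $|\ell_I^{(i)}|\le C|I|^{i\beta}$ for all $I$ and all $i<k$. Then $|\ell_J^{(k)}|\le\frac12|\ell_I^{(k)}|+C|I|^{k\beta}$. Since $k\beta<1$, the same bound follows for $i=k$. Dyadic chaining now gives $\Psi(v)$. Each $\Psi(v)_t$ is a uniform limit of polynomials in $v$, which proves (a).

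In case (b), we have $|\ell_J|\le\frac12|\ell_I|+C|I|^2$ and hence $|\ell_I|\le C|I|$. Thus $\Psi(v)$ is a Lipschitz path in $G^N$ with bounded velocity. For (c), we take $v_*=\log\bW_{0,1}$ and $v_I=\log(\bW_I^{-1/2}\bW_{I'})$.
\end{proof}

Let $v$ be as in (c), and let $v(z)$ arise from it by multiplying $v_*$ by $z$ and each $v_I$ of level $j$ by $z^{j+1}$. Then
\begin{align}\label{scaledcoordinates}
 [v(z)]_\beta\le2C_R\quad\text{for }|z|<2^{\alpha-\beta},\qquad |v_I(s)|\le NC_R|I|^2\quad\text{for }s\in[0,\tfrac14].
\end{align}
We can now join the curves.

\begin{theorem}\label{thm:main}
Let $R\ge1$ and $\delta\in(0,1)$. There is $R_*\ge R$ and, for each $\rho\in(0,1]$, an exponent $\theta\in(0,1]$ such that the following holds. Let $F$ be $(R_*,\rho,M)$-analytic and let $\varepsilon\ge0$. Suppose that one of the following conditions is satisfied:
\begin{enumerate}
\item[(i)] on an event of probability at least $\delta$, $F(\bB)$ is defined and $\|F(\bB)\|\le\varepsilon$;
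\item[(ii)] $\|F(\Gamma(\dot h))\|\le\varepsilon$ for all paths $h$ in $\R^d$ with $|\dot h|\le1$.
\end{enumerate}
Then every real rough path with $\|\bW\|_\alpha\le R$ satisfies
\begin{align*}
 \|F(\bW)\|\le M^{1-\theta}\varepsilon^\theta .
\end{align*}
The radius $R_*$ depends only on $d,N,\alpha,\beta,R,\delta$, and $\theta$ only on these numbers and $\rho$.
\end{theorem}
\begin{proof}
Let $\mathcal S_m(L)$ be the set of all $\Gamma(\xi)$ for which $\xi$ is real, takes values in $\g^m$ and is bounded by $L$. For two sets of rough paths, we write $\mathcal S\to\mathcal S'$ if each element of $\mathcal S'$ is the endpoint $\bX(1)$ of an analytic curve that lies in $\mathcal S$ for a set of parameters in $[0,1]$ of positive measure, where the size, the width and this measure are controlled uniformly over $\mathcal S'$. We claim that
\begin{align*}
 \bB(E)\to\mathcal S_1(1)\to\mathcal S_1(L_1)\to\mathcal S_2(L_2)\to\dots\to\mathcal S_N(L_N)\to\{\bW\text{ real}:\|\bW\|_\alpha\le R\},
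\end{align*}
where $E$ is the event in (i) and the numbers $L_m\ge1$ are chosen from right to left.

The last arrow is given by $\Psi(v(z))$, by Lemma \ref{lem:coordinates} and \eqref{scaledcoordinates}. For $\mathcal S_{m-1}(L_{m-1})\to\mathcal S_m(L_m)$, we split a velocity into its parts in $\g^{m-1}$ and $\g_m$ and use Lemma \ref{lem:bracket}. The second arrow is given by $z\mapsto\Gamma(z\xi)$ and the parameter set $[0,1/L_1]$. The first one is Lemma \ref{lem:brownian}, whose constants depend on $E$ only through $\delta$.

Let $R_*\ge R$ exceed the sizes of all these curves. For later use, we also require that $\|\Psi(v)\|_\beta\le R_*$ whenever $[v]_\beta\le2C_R$. Applying Lemma \ref{lem:curve} once for each of the $N+2$ arrows proves the claim under (i). Under (ii), we omit the first arrow. Since we may assume $\varepsilon\le M$, the smaller of the two exponents works in both cases.
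\end{proof}

From now on, we fix $R\ge1$ so large that the event $\Omega_0=\{\|\bB\|_\alpha\le R\}$ has probability at least $1/2$. We let $R_*$ be the radius of Theorem \ref{thm:main} for $\delta=1/4$. By the \emph{data}, we mean $d,N,\alpha,\beta,R,T$, the number $K$ in Assumption \ref{ass:bound} and the functions $\sigma(\cdot)$ and $M(\cdot)$ in Assumption \ref{ass:analytic}. The dimensions $n,p$ and the matrix $A$ are not part of the data.

\section{Analyticity of the solution map and the quantity of interest}\label{sec:solution}

We now verify Definition \ref{def:analytic} for \eqref{system}. To avoid solving equations with complex drivers, we work with a discrete scheme, following \cite{Dav08}.

Let $\|\bX\|_\beta\le R_*$. We add time as a letter $0$ by setting $\bZ=\bX\boxplus e_0$, which is a rough path over $\C^{1+d}$. For words $w$ in the letters $0,\dots,d$, we define $V_{iw}=DV_w\,V_i$ and
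\begin{align*}
 \cE_{s,t}(x)=\sum_{1\le|w|\le N}\bZ^w_{s,t}V_w(x).
\end{align*}
On an equidistant grid in $[0,T]$ with step size $h$, we consider the scheme
\begin{align}\label{scheme}
 x_{t+h}=e^{hA}\big(x_t+\cE_{t,t+h}(x_t)\big).
\end{align}

\begin{lemma}\label{lem:local}
Let Assumption \ref{ass:analytic} hold and let $K\ge1$. There are $\tau,C>0$, depending only on $R_*$, $K$, $\sigma=\sigma(K)$ and $M(K)$, with the following property. If $\dist_A(x_a,\cK_K)\le\sigma/4$ at a grid point $a$, then the scheme is defined on $[a,a+\tau]$, and all grid points $s,t$ in this interval satisfy
\begin{align*}
 \|x_t-e^{(t-a)A}x_a\|_A\le\sigma/4,\qquad \dist_A(x_t,\cK_K)\le\sigma/2,\qquad \|x_t-x_s\|_2\le C|t-s|^\beta .
\end{align*}
\end{lemma}
\begin{proof}
Cauchy's estimates along complex lines do not involve the dimension. They bound $V_w$ and $DV_w$ in the Euclidean norm on the convex set $\{\dist(\cdot,\cK_K)\le3\sigma/4\}$, and they bound $\|V_w\|_A$ on $\{\dist_A(\cdot,\cK_K)\le3\sigma/4\}$. For $\dist(x,\cK_K)\le\sigma/2$ and $s<u<v\le s+\tau$ with $\tau$ small, we claim that
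\begin{align}\label{almostflow}
 \big\|\cE_{s,u}(x)+\cE_{u,v}\big(x+\cE_{s,u}(x)\big)-\cE_{s,v}(x)\big\|_2\le C|v-s|^\mu .
\end{align}
To see this, replace $\bZ^w$ by $\lambda^{|w|}\bZ^w$. The vector in \eqref{almostflow} becomes a bounded holomorphic function of $\lambda$ on a disc of radius $c|v-s|^{-\beta}$. Its Taylor coefficients up to order $N$ vanish. For signatures of smooth real paths, this expresses the flow property of ordinary differential equations. It extends to all of $G^N$, because the coefficients are polynomials in $\log\bZ_{s,u}$ and $\log\bZ_{u,v}$. The Schwarz lemma now gives \eqref{almostflow}.

We argue by induction over the grid points $t\in(a,a+\tau]$ and suppose that $\dist_A(x_s,\cK_K)\le\sigma/2$ for $a\le s<t$. For grid points $a\le s<u\le t$, let
\begin{align*}
 \Xi_{s,u}=\cE_{s,u}(x_s),\qquad J_{s,u}=\sum_{s\le v<u}\Xi_{v,v+h}-\Xi_{s,u},\qquad L=\max_{s<u}\frac{\|J_{s,u}\|_2}{|u-s|^\mu}.
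\end{align*}
Then $\|\Xi_{s,u}\|_A\le C|u-s|^\beta$. Since $\|(e^{hA}-\mathrm{Id})x\|_2\le h\|x\|_A$, the scheme gives
\begin{align}\label{increment}
 \|x_u-x_s-\Xi_{s,u}-J_{s,u}\|_2\le C|u-s|.
\end{align}
For $s<u<v\le t$, we combine \eqref{almostflow} and \eqref{increment} to obtain
\begin{align*}
 \|J_{s,v}-J_{s,u}-J_{u,v}\|_2&\le\|\cE_{u,v}(x_u)-\cE_{u,v}(x_s+\Xi_{s,u})\|_2+C|v-s|^\mu\\
 &\le C(\tau^\beta L+1)|v-s|^\mu .
\end{align*}
The discrete sewing lemma (Appendix \ref{app:sewing}) yields $L\le C(\tau^\beta L+1)$. Hence $L\le C$ if $\tau$ is small. Together with \eqref{increment}, this proves the H\"older estimate up to time $t$.

It remains to estimate
\begin{align*}
 x_t-e^{(t-a)A}x_a=\sum_{a\le v<t}e^{(t-v)A}\,\Xi_{v,v+h}
\end{align*}
in the norm $\|\cdot\|_A$. We split the sum into the blocks $\{v:\ell\le t-v<2\ell\}$, where $\ell=2^jh\le\tau$. If $s$ is the first point of a block, the partial sums of the $\Xi_{v,v+h}$ in this block are $\Xi_{s,u}+J_{s,u}$ with $u-s\le\ell$. By the spectral theorem, the supremum and the total variation of $r\mapsto e^{rA}$ on $[\ell,2\ell]$ are at most $C$ in the operator norm from $\|\cdot\|_A$ to $\|\cdot\|_A$. They are at most $C/\ell$ in the operator norm from $\|\cdot\|_2$ to $\|\cdot\|_A$. We sum by parts, using the first bound for $\Xi_{s,u}$ and the second for $J_{s,u}$. The block then contributes at most $C(\ell^\beta+\ell^{\mu-1})$.

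The whole sum is therefore bounded by $C\tau^{\mu-1}$, which is at most $\sigma/4$ for small $\tau$. Finally, $e^{(t-a)A}$ is a contraction for $\|\cdot\|_A$ and maps $\cK_K$ into itself. Thus $\dist_A(x_t,\cK_K)\le\sigma/2$, which closes the induction.
\end{proof}

For real $\bX$, the scheme converges as $h\to0$. At this point, constants are allowed to depend on $n$ and $A$. Cut off the vector fields in \eqref{state} outside a neighborhood of the compact set $\{x\in\R^n:\dist_A(x,\cK_K)\le\sigma/2\}$. By Lemma \ref{lem:translation}, $\bZ_{t,t+h}^w=O(h^\mu)$ for all words of length at least two that contain the letter $0$. On the compact set, one step of \eqref{scheme} hence differs by $O(h^\mu)$ from one step of the level-$N$ Euler scheme, whose local error is also $O(h^\mu)$. The flow of the cut-off equation is Lipschitz, see \cite[Chapter 10]{FV10} for both facts. Up to and including its first step outside the compact set, the scheme therefore stays within $O(h^{\mu-1})$ of the solution of the cut-off equation.

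\begin{proposition}\label{prop:analytic}
Let Assumptions \ref{ass:analytic} and \ref{ass:bound} hold. Then the maps $\bW\mapsto x\in C([0,T];\C^n)$ and $\bW\mapsto y\in C([0,T];\C^p)$ are $(R_*,\rho,C)$-analytic, and the $\beta$-H\"older norms of $x$ and $y$ are at most $C$ for $\|\bW\|_\beta\le R_*$. Here $\rho$ and $C$ depend only on the data.
\end{proposition}
\begin{proof}
Let $\bX(z)$, $z\in\D^q$, be an analytic family of size $R_*$, and let $x_t(z)$ be the corresponding scheme started at $x_0$. We divide $[0,T]$ into $k_0=\lceil1/\tau\rceil$ equal pieces and use grids containing their endpoints. By Assumption \ref{ass:bound} and the convergence just discussed, $\dist_A(x_t(0),\cK_K)\le\sigma/8$ at all grid points if $h$ is small enough.

Suppose that, at the beginning $a$ of a piece, $x_a(z)$ is holomorphic on $(\rho_a\D)^q$ and satisfies $\dist_A(x_a(z),\cK_K)\le\sigma/4$ there. This is true for $a=0$ with $\rho_0=1$. By Lemma \ref{lem:local}, throughout the piece $x_t(z)$ is holomorphic on the same polydisc with $\|x_t(z)\|_A\le K+1$. The Schwarz lemma gives
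\begin{align*}
 \|x_t(z)-x_t(0)\|_A\le2(K+1)\max_i|z_i|/\rho_a .
\end{align*}
Our supposition thus holds at the beginning of the next piece with the radius $\rho_a\sigma/(16(K+1))$.

Let $\rho=(\sigma/(16(K+1)))^{k_0}$. The linearly interpolated scheme and its image under $\varphi$ are holomorphic on $(\rho\D)^q$ and bounded uniformly in $h$. They converge at all real points, so Vitali's theorem provides the required extensions. The H\"older bounds follow from Lemma \ref{lem:local} and the Lipschitz continuity of $\varphi$ on $\cK_K$.
\end{proof}

\begin{remark}\label{rem:bound}
Let Assumption \ref{ass:analytic} hold and $\|x_0\|_A\le K_0$ with $K_0\ge1$. Letting $h\to0$ in Lemma \ref{lem:local} shows that Assumption \ref{ass:bound} is satisfied, with $K$ independent of $n$ and $A$, in each of the following cases.
\begin{enumerate}
\item[(a)] We have $T\le\tau$, where $\tau$ is the time given by the lemma for $K_0$. Then $K=K_0+1$ works.
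\item[(b)] All $V_i$ are linear. By homogeneity, $\|x\|_A$ at most doubles on each interval of a fixed length.
\item[(c)] We have $A=0$, and the bounds $\sigma$ and $M$ for the $V_i$ do not depend on $K$. The number $K$ enters the proof of the lemma only through \eqref{increment}, whose left-hand side now vanishes. Hence $\|x\|_2$ grows by at most $\sigma/4$ on each interval of a fixed length.
\end{enumerate}
\end{remark}

Below, we use the elementary interpolation inequality
\begin{align}\label{interpolation}
 \sup_{t\le T}\|f(t)\|_2\le C\|f\|_{L^2_T}^{2\beta/(2\beta+1)},
\end{align}
where $L^2_T$ refers to $[0,T]$ and $C$ depends on $T$ and on a bound for the supremum and the $\beta$-H\"older seminorm of $f$. Our first application compares two arbitrary systems.

\begin{theorem}\label{thm:compare}
Consider two systems of the form \eqref{system}, possibly of different dimensions, that satisfy Assumptions \ref{ass:analytic} and \ref{ass:bound}. Let $y$ and $\hat y$ be their outputs in $\R^p$ and set $e(\bW)=\|y-\hat y\|_{L^2_T}$, with $e(\bW)=\infty$ if a solution does not exist. There are $C,\theta>0$ depending only on the data such that $\Prob(e(\bB)\le\varepsilon)\ge1/2$ implies
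\begin{align}\label{comparison}
 \sup_{\|\bW\|_\alpha\le R}\ \sup_{t\le T}\|y(t)-\hat y(t)\|_2\le C\varepsilon^\theta .
\end{align}
Moreover, if $\bB_1,\dots,\bB_k$ are independent Brownian rough paths, then \eqref{comparison} holds for $\varepsilon=\max_ie(\bB_i)$ with probability at least $1-2^{-k}$.
\end{theorem}
\begin{proof}
By Proposition \ref{prop:analytic}, Theorem \ref{thm:main} applies to $F(\bW)=y-\hat y\in L^2_T$. Together with \eqref{interpolation}, it gives \eqref{comparison}. Let $\varepsilon_0$ be the smallest number with $\Prob(e(\bB)\le\varepsilon_0)\ge1/2$. Then \eqref{comparison} holds for all $\varepsilon\ge\varepsilon_0$. Since $\Prob(e(\bB)<\varepsilon_0)\le1/2$, we have $\max_ie(\bB_i)<\varepsilon_0$ with probability at most $2^{-k}$.
\end{proof}

\section{Reduced order systems from a Brownian covariance}\label{sec:galerkin}

It remains to construct a small system that is accurate. We first show that an analytic functional takes its values close to a subspace of low dimension.

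\begin{lemma}\label{lem:width}
Let $F$ be $(R_*,\rho,M)$-analytic with values in $\R^n\subset\C^n$. There are $C,c>0$ depending only on $R$ and $\rho$ such that, for each $k\ge1$, some subspace $Y_k\subset\R^n$ satisfies
\begin{align*}
 \dim Y_k\le C3^k\qquad\text{and}\qquad\sup_{\|\bW\|_\alpha\le R}\dist(F(\bW),Y_k)\le CM2^{-ck}.
\end{align*}
\end{lemma}
\begin{proof}
Write $\bW=\Psi(v)$ with $[v]_\alpha\le C_R$, and let $\bar v$ arise from $v$ by setting all $v_I$ of level at least $k$ to zero. If these $v_I$ are multiplied by $2^{k(\alpha-\beta)}z$, $z\in\D$, we obtain an analytic family of size $R_*$. It passes through $\Psi(\bar v)$ at $z=0$ and through $\bW$ at $z=2^{-k(\alpha-\beta)}$. The Schwarz lemma gives
\begin{align}\label{truncation}
 \|F(\bW)-F(\Psi(\bar v))\|_2\le2M\rho^{-1}2^{-k(\alpha-\beta)},
\end{align}
the bound being trivial if $2^{-k(\alpha-\beta)}\ge\rho$.

Fix a real basis of $\g^N$. As a function of the finitely many coordinates of $v_*$ and of the $v_I$ of level less than $k$, the map $F\circ\Psi$ is analytic near the origin. We give weight $1$ to the coordinates of $v_*$ and weight $j+1$ to those of level $j$. Let $Y_k$ be the span of the Taylor coefficients of all monomials of total weight at most $k$. This space does not depend on $\bW$. Summing $3^{k-\text{weight}}$ over all monomials, we find
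\begin{align*}
 \dim Y_k\le3^k\prod_{j\ge0}\big(1-3^{-j-1}\big)^{-2^{j+1}\dim\g^N}=C3^k .
\end{align*}
Let $u$ be a unit vector orthogonal to $Y_k$ and define $\bar v(z)$ as in \eqref{scaledcoordinates}. As in the proof of Lemma \ref{lem:curve}, the function $f(s)=u^\top F(\Psi(\bar v(s)))$ extends to $D_{\eta\rho}$ with $|f|\le M$, where $\eta=2^{\alpha-\beta}-1$. By the choice of $u$, its Taylor coefficients at zero vanish up to order $k$. Hence $|f|\le M2^{-k}$ on $[0,\eta\rho/2]$, and Lemma \ref{lem:curve} gives $|f(1)|\le M2^{-\theta k}$. Together with \eqref{truncation}, this proves the claim.
\end{proof}

Let $x_B$ be the solution of \eqref{state} driven by $\bB$, that is, of the corresponding Stratonovich equation. For $k\ge0$, let $\Delta_k$ be the spectral projection of $\mathrm{Id}-A$ for the interval $[2^k,2^{k+1})$. We define
\begin{align}\label{gramian}
 P=\E\Big[\mathbf 1_{\Omega_0}\int_0^Tx_B(t)x_B(t)^\top dt\Big],\qquad\mathcal P=\sum_k\Delta_kP\Delta_k .
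\end{align}
If $A=0$, then $\mathcal P=P$. In general, passing to the block diagonal part makes the projection below stable in the norm $\|\cdot\|_A$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\mathcal P$. We choose orthonormal eigenvectors, each lying in the image of one $\Delta_k$, and collect the first $r$ of them in $U\in\R^{n\times r}$. With $A_r=U^\top AU$, the reduced order system is
\begin{subequations}\label{reduced}
\begin{align}
 dx_r(t)&=[A_rx_r(t)+U^\top V_0(Ux_r(t))]\,dt+\sum_{i=1}^dU^\top V_i(Ux_r(t))\,d\bW^i(t),\quad x_r(0)=U^\top x_0,\\
 y_r(t)&=\varphi(Ux_r(t)),\qquad t\in[0,T].
\end{align}
\end{subequations}
The matrix $\mathrm{Id}-A_r$ is block diagonal up to a permutation, and its $k$th block has its spectrum in $[2^k,2^{k+1})$. Therefore,
\begin{align}\label{stableprojection}
 \|Uv\|_A\le2\|v\|_{A_r},\qquad\|U^\top x\|_{A_r}\le2\|x\|_A .
\end{align}
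It follows that \eqref{reduced} satisfies Assumption \ref{ass:analytic} with $\sigma(2K)/2$ and $2M(2K)$. In particular, in each of the cases of Remark \ref{rem:bound}, with a smaller $\tau$ in case (a), both systems satisfy Assumption \ref{ass:bound} with a constant that is independent of $n$, $A$ and $r$.

\begin{theorem}\label{thm:galerkin}
Let \eqref{system} satisfy Assumptions \ref{ass:analytic} and \ref{ass:bound}. There are $C,\theta,\nu>0$ depending only on the data such that, for $1\le r\le n$,
\begin{align}\label{decay}
 \sum_{k>r}\lambda_k\le Cr^{-\nu}.
\end{align}
If \eqref{reduced} satisfies Assumption \ref{ass:bound} with the same $K$, then every real $\bW$ with $\|\bW\|_\alpha\le R$ satisfies
\begin{align}\label{errorbound}
 \sup_{t\le T}\big(\|x(t)-Ux_r(t)\|_2+\|y(t)-y_r(t)\|_2\big)\le C\Big(\sum_{k>r}\lambda_k\Big)^\theta .
\end{align}
\end{theorem}
\begin{proof}
If an orthogonal projection $\Pi$ commutes with all $\Delta_k$, then
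\begin{align}\label{trace}
 \tr\big((\mathrm{Id}-\Pi)\mathcal P\big)=\tr\big((\mathrm{Id}-\Pi)P\big)=\E\Big[\mathbf 1_{\Omega_0}\|(\mathrm{Id}-\Pi)x_B\|_{L^2_T}^2\Big].
\end{align}

\emph{Step 1: decay of the eigenvalues.} Fix $k\ge1$. We apply Lemma \ref{lem:width} to $F(\bW)=x(lT2^{-k})$ for $l=0,\dots,2^k$ and let $Y$ be the sum of the resulting spaces. By the H\"older bound in Proposition \ref{prop:analytic}, there is $c\in(0,1]$ such that $\dist(x(t),Y)\le C2^{-ck}$ for all $t$ and all $\|\bW\|_\alpha\le R$. The space $Y'=\sum_{j<k}\Delta_jY$ has dimension at most $Ck6^k\le C'7^k$. Since $\|\sum_{j\ge k}\Delta_jx(t)\|_2\le2^{-k}K$, we also have $\dist(x(t),Y')\le C2^{-ck}$. The orthogonal projection onto $Y'$ commutes with all $\Delta_j$. By \eqref{trace} and Ky Fan's principle, $\sum_{j>r}\lambda_j\le C4^{-ck}$ whenever $r\ge C'7^k$. Together with $\tr\mathcal P\le K^2$, this proves \eqref{decay}.

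\emph{Step 2: the projection error.} Let $\Pi=UU^\top$, $x^\perp=(\mathrm{Id}-\Pi)x$ and $\varepsilon^2=\sum_{k>r}\lambda_k$. By \eqref{trace} and Markov's inequality, we have $\|x_B^\perp\|_{L^2_T}\le2\varepsilon$ on an event of probability at least $1/4$. Proposition \ref{prop:analytic} and Theorem \ref{thm:main}(i) show that $\|x^\perp\|_{L^2_T}\le C\varepsilon^{\theta_1}$ for all drivers with $\|\bW\|_\alpha\le R$.

\emph{Step 3: Lipschitz drivers.} Let $\bW=\Gamma(\dot h)$ with $|\dot h|\le1$, and put $\dot h^0=1$. The function $e=\Pi x-Ux_r$ takes values in the image of $\Pi$, vanishes at zero and solves
\begin{align*}
 \dot e=\Pi A(e+x^\perp)+\sum_{i=0}^d\Pi\big(V_i(x)-V_i(Ux_r)\big)\dot h^i .
\end{align*}
Since $\langle e+\frac12x^\perp,A(e+\frac12x^\perp)\rangle\le0$, we obtain from \eqref{stableprojection} that
\begin{align*}
 \langle e,A(e+x^\perp)\rangle\le\tfrac14\|x^\perp\|_2\|x^\perp\|_A\le C\|x^\perp\|_2 .
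\end{align*}
Both $x$ and $Ux_r$ lie in the convex set $\cK_{2K}$, on which the $V_i$ are Lipschitz by Cauchy's estimates. Their difference is $e+x^\perp$. Hence $\frac{d}{dt}\|e\|_2^2\le C\|e\|_2^2+C\|x^\perp\|_2$. Gronwall's lemma and Step 2 give $\|x-Ux_r\|_{L^2_T}\le C\varepsilon^{\theta_1/2}$.

\emph{Step 4: rough drivers.} Proposition \ref{prop:analytic} applies to both systems, so $F(\bW)=x-Ux_r\in L^2_T$ is analytic with constants depending only on the data. By Step 3 and Theorem \ref{thm:main}(ii), $\|F(\bW)\|\le C\varepsilon^{\theta_1\theta_2/2}$ for $\|\bW\|_\alpha\le R$. Now \eqref{errorbound} follows from \eqref{interpolation} and the Lipschitz continuity of $\varphi$ on $\cK_{2K}$.
\end{proof}

Combining \eqref{decay} and \eqref{errorbound} gives \eqref{intro2}. If $x_B$ exists almost surely and is square integrable, Steps 2 to 4 also apply when the indicator in \eqref{gramian} is omitted. If only zero eigenvalues are neglected, the reduction is exact, which is a nonlinear counterpart of the result in \cite{RR23}.

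\section{Examples}\label{sec:examples}

\subsection{Spatially discretized semilinear rough heat equations}

On the torus of dimension $m$, consider
\begin{align*}
 du=[\Delta u+f_0(\zeta,u)]\,dt+\sum_{i=1}^df_i(\zeta,u)\,d\bW^i,\qquad u(0)=u_0\in H^{s+2},
\end{align*}
where $s>m/2$ and the $f_i$ are polynomials in $u$ whose coefficients are smooth in the space variable $\zeta$. We project the equation onto the first $n$ real Fourier modes and use coordinates that are orthonormal in $H^s$. This gives a system \eqref{state} in which $A$ represents the Laplacian and $\|\cdot\|_A$ is the norm of $H^{s+2}$. We let $\varphi$ be a bounded linear functional on $H^s$, for instance the average temperature.

Since $H^s$ and $H^{s+2}$ are Banach algebras, Assumption \ref{ass:analytic} holds with $\sigma=1$ and $M(\cdot)$ independent of $n$. By Remark \ref{rem:bound}, the bound \eqref{intro2} holds uniformly in $n$ on a time interval that does not depend on $n$. If the $f_i$ are linear in $u$, it holds on every bounded time interval. Transport noise, which appears in the experiments of \cite{RR23}, satisfies Assumption \ref{ass:analytic} only with constants that grow with $n$. We make no claim of uniformity in that case.

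\subsection{Limits of the results}

In the following examples, we take $d=1$, $T=1$, $A=0$ and $x_0=0$.

\emph{The exponent has to depend on the ball.} Let $dx=d\bW$, $y=\tanh(x)^k$ and $\hat y=0$. Since $|\tanh|\le1$ on the strip $|\operatorname{Im}x|<\pi/4$, the data do not depend on $k$. With probability at least $1/2$, we have $\sup_t|B(t)|\le2$ and hence $e(\bB)\le\tanh(2)^k$. The driver $W(t)=Lt$ gives $y(1)=\tanh(L)^k$. Letting $k\to\infty$, we see that the exponents in Theorems \ref{thm:main} and \ref{thm:compare} are at most $\log\tanh L/\log\tanh2$ once the ball contains this driver (for $\delta\le1/2$ in the first theorem). Thus a power of $\varepsilon$ is the correct form of the bound, and the exponent has to tend to zero as $R\to\infty$.

\emph{Smoothness is not enough.} Let $\psi$ and $\chi$ be smooth and supported in $[-1,1]$ and $[1/2,1]$, respectively, with $\psi(0)=1$ and $\int\chi=1$. For $\eta\in(0,1)$, consider
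\begin{align*}
 dx_1=d\bW,\quad dx_2=x_1^2\,dt,\quad dx_3=dt,\quad dx_4=e^{-1/\sqrt\eta}\,\psi(x_2/\eta)\chi(x_3)\,dt,\qquad y=x_4 .
\end{align*}
Derivatives of every order of the vector fields are locally bounded uniformly in $\eta$. For the Brownian driver, $y$ vanishes unless $\int_0^{1/2}B^2dt\le\eta$. This event has probability at most $Ce^{-c/\eta}$, by Markov's inequality and the Cameron--Martin formula $\E\exp(-\lambda\int_0^{1/2}B^2dt)=\cosh(\sqrt{\lambda/2})^{-1/2}$. Hence $y=0$ with probability close to one, and $\E\|y\|_{L^2_T}^2\le Ce^{-c/\eta}$. The driver $W=0$ gives $y(1)=e^{-1/\sqrt\eta}$. So \eqref{comparison} fails for every $\theta>0$, even if $\varepsilon$ is the root mean square error.

\emph{The It\^o covariance does not suffice for nonlinear equations.} Consider
\begin{align*}
 dx_1=d\bW,\qquad dx_2=dt+2x_1\,d\bW,\qquad dx_3=(x_2-x_1^2)\,dt .
\end{align*}
The It\^o equation with the same coefficients has $x_2=B^2$ and $x_3=0$, so the third unit vector lies in the kernel of its covariance. Every geometric driver, however, gives $x_3(t)=t^2/2$. This is why \eqref{gramian} uses the Stratonovich equation.

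\appendix

\section{Sewing and translation}\label{app:sewing}

We use two forms of the sewing lemma. In both, $\vartheta>1$.

The discrete form is Young's point removal argument. Let $J_{s,t}$ be elements of a normed space indexed by pairs of grid points, with $J_{s,t}=0$ for neighboring points. If $\|J_{s,t}-J_{s,u}-J_{u,t}\|\le L|t-s|^\vartheta$ for $s<u<t$, then $\|J_{s,t}\|\le C_\vartheta L|t-s|^\vartheta$.

For the multiplicative form, see \cite[Theorem 3.3.1]{Lyo98} and \cite{FPM08}. Let $\Xi_{s,t}\in T^N$ be continuous with $|\Xi_{s,t}-1|\le L|t-s|^\gamma$ and $|\Xi_{s,u}\Xi_{u,t}-\Xi_{s,t}|\le L|t-s|^\vartheta$. Then there is a unique multiplicative $\bZ$ with $\bZ_{s,t}=\Xi_{s,t}+O(|t-s|^\vartheta)$. It is the limit of the products of $\Xi$ over the dyadic subdivisions of $[s,t]$. The implicit constant and the speed of convergence depend only on $L,\gamma,\vartheta$.

The next lemma combines Lyons' extension with the translation by a Lie-valued velocity, cf.\ \cite{BFPP22}. We regard $T^m$ as a linear subspace of $T^N$.

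\begin{lemma}\label{lem:translation}
Let $2\le m\le N$ and $\gamma\in(\frac1{m+1},\frac1m)$ with $\gamma\ge\beta$. Let $\bY$ be a path in $G^m$ with $\|\bY\|_\gamma\le L$, and let $\xi\colon[0,1]\to\g^N$ be measurable and bounded by $L$. There is a unique rough path $\bY\boxplus\xi$ with
\begin{align*}
 (\bY\boxplus\xi)_{s,t}=\bY_{s,t}+\int_s^t\xi+O\big(|t-s|^{(m+1)\gamma}\big),
\end{align*}
and $\|\bY\boxplus\xi\|_\beta\le C(L)$. It is real if $\bY$ and $\xi$ are real. It depends holomorphically on a parameter if $\bY$ does so with a uniform bound $L$. The path $\bY\boxplus0$ is the Lyons extension of $\bY$. If $\bY$ has bounded velocity $\zeta$, then $\bY\boxplus\xi=\Gamma(\zeta+\xi)$.
\end{lemma}
\begin{proof}
Let $\vartheta=(m+1)\gamma\in(1,1+\gamma)$ and $\Xi_{s,t}=\exp(\log\bY_{s,t}+\int_s^t\xi)\in G^N$, where the logarithm is taken in $T^m$. Then $\Xi_{s,t}=\bY_{s,t}+\int_s^t\xi+O(|t-s|^\vartheta)$, and Chen's relation in $T^m$ shows that the multiplicative sewing lemma applies. The approximating products lie in $G^N$ and inherit reality and holomorphy, so the same holds for their uniform limit. Its $k$th level is $O(|t-s|^{k\gamma}+|t-s|)$, which is $O(|t-s|^{k\beta})$ because $N\beta<1$. The last two statements follow from uniqueness.
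\end{proof}

\section{Propagation of smallness in one variable}

The following estimate is classical, see, e.g., \cite{Ves99}. We include a short proof.

\begin{lemma}\label{lem:onevariable}
For $\eta\in(0,1]$, there is $C_\eta\ge1$ with the following property. If $f$ is holomorphic on $D_\eta$ with $|f|\le1$, and $|f|\le\varepsilon$ on a subset of $[0,1]$ of measure at least $\delta>0$, then $|f(1)|\le\varepsilon^{\delta/C_\eta}$.
\end{lemma}
\begin{proof}
We may assume that $f\not\equiv0$ and $0<\varepsilon<1$. By the Riesz decomposition, $u=-\log|f|$ is the sum of a nonnegative harmonic function and of the Green functions $G(\cdot,w)$ of $D_\eta$ at the zeros $w$ of $f$. We claim that each summand $g$ satisfies $\int_0^1g\,ds\le C_\eta g(1)$. For the harmonic part and for $w\notin D_{\eta/2}$, this is Harnack's inequality. For $w\in D_{\eta/2}$, it follows from $G(1,w)\ge c_\eta>0$ and $G(s,w)\le\log(3/|s-w|)$. Hence $\delta\log(1/\varepsilon)\le\int_0^1u\,ds\le C_\eta u(1)$.
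\end{proof}

\end{document}
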